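\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\first}{\mathrm{first}}
\newcommand{\polylog}{\mathrm{polylog}}

\title{Rounding Multilinear Relaxations without Sampling:\\ CNF Search in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study deterministic rounding for compositions of non-linear and multilinear functions, without assuming submodularity or analyticity. For weighted sums of DNF formulas of logarithmic width, we round any fractional point in polynomial time with inverse-polylogarithmic loss. As a consequence, a satisfying assignment of any CNF formula with a $1/\polylog$ fraction of satisfying assignments can be found in deterministic polynomial time. This problem goes back to Ajtai and Wigderson (1985), and published algorithms take superpolynomial time even when the fraction is $1/2$.
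\end{abstract}

\section{Introduction.}
The multilinear relaxation $G(\vc y)$ of a function $f:\{0,1\}^N\to\mathbb R$ is its expectation under independent Bernoulli inputs with means $\vc y$. It underlies the continuous greedy algorithm \cite{ccpv} and pipage rounding \cite{as}. Some integral point always has value at least $G(\vc y)$, and for bounded $f$, sampling quickly finds one that is almost as good. The question is when sampling can be avoided.

\"Ozcan, Moharrer and Ioannidis \cite{omi} avoid it for objectives $\sum_j w_jh_j(g_j(\vc x))$, where each $g_j$ is multilinear and each $h_j$ is well approximated by a Taylor polynomial on the range of $g_j$. They use this expansion both to estimate $G$ and to round. Their rounding takes up to $N$ steps and pays the estimation error at each one, so it needs an error well below $1/N$.

The simplest composition outside their setting is already a classical open problem. Let $g$ be a sum of $M$ products of literals, and let $h(s)=\min\{1,s\}$. Then $h(g)$ is a formula in disjunctive normal form (DNF), and approximating it pointwise can require degree $\Omega(\sqrt M)$ \cite{ns}. Rounding $-h(g)$ from the center of the cube is the \emph{CNF search problem}: given a formula in conjunctive normal form (CNF) satisfied by an $\varepsilon$ fraction of all assignments, find one of them. Servedio and Tan \cite{st} call it ``perhaps the most basic full derandomization problem that remains open.'' For polynomial-size formulas and $\varepsilon\ge1/\polylog(N)$, they solve it in time $N^{\tilde O(\log\log N)^2}$.

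We solve it in polynomial time for the same range of $\varepsilon$. Our contributions are as follows:
\begin{itemize}
\item We give a deterministic rounding algorithm for signed sums of DNFs of width $W$, at an arbitrary $\vc y\in[0,1]^N$. For every fixed $\gamma>0$, it loses at most $\varepsilon$ and runs in polynomial time multiplied by $2^{O(W+\varepsilon^{-\gamma})}$ (Thm.~\ref{thm:round}).
\item We deduce that CNF search takes time $(NM)^{O(1)}2^{O(\varepsilon^{-\gamma})}$, with no restriction on clause width (Cor.~\ref{cor:cnf}).
\item We construct one polynomial-size set of samples that works for all DNFs in which a polylogarithmic number of terms is satisfied on average (Thm.~\ref{thm:obl}). This gives a pseudorandom generator with seed length $O(\log NM)$ for DNFs that read each variable polylogarithmically many times (Cor.~\ref{cor:read}).
\end{itemize}
Sections~\ref{sec:rel} and~\ref{sec:pre} cover earlier work and background. Sec.~\ref{sec:narrow} builds the estimator used as a subroutine. Sec.~\ref{sec:main} states the main results, Sec.~\ref{sec:ex} applies them, and Sec.~\ref{sec:con} lists what remains open. Longer proofs are in the appendices.

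\section{Related Work.}\label{sec:rel}
\noindent\textbf{CNF Search.} Ajtai and Wigderson \cite{aw} gave a subexponential algorithm. Polynomial time was known for constant clause width \cite{hirsch,trev} and for $\varepsilon\ge1-1/(4M)$ \cite{gw}. The algorithm of \cite{st} fixes pseudorandom blocks of variables, and chooses among candidate blocks with an approximate counter. Both the list of candidates and the counter take superpolynomial time. Kelley's derandomized switching lemma \cite{kelley} uses $\tilde O(\log M)$ random bits, which still does not give a polynomial list.

\noindent\textbf{DNF Counting.} Karp and Luby \cite{kl} gave a randomized approximation scheme. Luby and Veli\v ckovi\'c \cite{lv} introduced the deterministic approach of coloring the variables and discarding unevenly colored terms. Gopalan, Meka and Reingold \cite{gmr} combined it with sparsification to obtain time $N^{\tilde O(\log\log N)}$. Sharp sparsification bounds are due to Lovett, Wu and Zhang \cite{lwz}.

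\noindent\textbf{Pseudorandom Generators.} De et al.\ \cite{dett} fool all DNFs with seed length $\tilde O(\log^2(M/\varepsilon))$. Logarithmic seed length is known for read-once DNFs at constant error \cite{dhh}. For read-$r$ DNFs, Servedio and Tan \cite{stk} achieve $\mathrm{poly}(r,\log(1/\varepsilon))\log M+O(\log N)$.

\noindent\textbf{Connection to Other Works.} Our starting point is the program of \cite{omi}. For monotone submodular maximization over a matroid, Buchbinder and Feldman \cite{bf} have since removed sampling by a method that relies on submodularity. Our rounding follows the stage-wise framework of \cite{aw,st}. Its restriction lemma is a depth-two case of H\aa stad's switching lemma \cite{has}, proved through a random completion as in \cite{kelley}, with only logarithmically many random bits. Our estimator has the structure of \cite{lv,gmr}. It uses a bound from \cite{lwz} and a closure operation in the style of Razborov \cite{raz}.

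\section{Technical Preliminaries.}\label{sec:pre}
\subsection{Formulas and Relaxations.}
A \emph{term} is a conjunction of literals on distinct variables, and its \emph{width} is the number of literals. The empty term is the constant $1$. A DNF $F$ is the disjunction of an ordered list of terms, and its width is the largest width of a term. If $F(\vc x)=1$, then $\first(\vc x)$ is the first term satisfied by $\vc x$.

We write $\mu$ for the uniform distribution and $\nu(F)=\E_{\vc x\sim\nu}[F(\vc x)]$. A multiset is identified with the uniform distribution on it. Logarithms are binary unless written $\ln$.

Let $p_T=\Pr_\mu[\first(\vc x)=T]$. These probabilities are concentrated on few terms.

\begin{lemma}[{\cite[Lem.~2.12 and Cor.~2.18]{lwz}}]\label{lem:lwz}
For every DNF of width at most $t$ and every $\theta\in(0,1)$, we have $\sum_Tp_T^{\theta}\le(8/\theta)^t$.
\end{lemma}
The cited results give $\sum_T p_T^{2b/(1+b)}\le(4/b)^t$ for all $b\in(0,1)$. The form above follows with $b=\theta/(2-\theta)\ge\theta/2$.

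\subsection{Small-Bias Colorings.}
Fix an integer $A\ge1$, and let $L$ be an integer that is sufficiently large in terms of $A$. Constants in $O(\cdot)$ may depend on $A$. Set
\[
\delta=L^{-A},\qquad \xi=2^{-4L},
\]
and let $V$ be a set of at most $2^L$ variables.

A $\xi$-biased multiset of $n$-bit strings can be listed in time $\mathrm{poly}(n/\xi)$ \cite{nn}. Under it, every conjunction has probability within $\xi$ of its uniform probability, because the Fourier coefficients of a conjunction have absolute sum $1$.

Let $k\le2^L$ be a power of two. Assigning $\log k$ bits of such a string to each variable gives a multiset $\mathcal C_k$ of $2^{O(L)}$ colorings $\chi:V\to\{1,\dots,k\}$. For every $S\subseteq V$ and every color $j$,
\begin{equation}\label{eq:bias}
\Big|\Pr_{\chi\sim\mathcal C_k}[\chi(v)=j\text{ for all }v\in S]-k^{-|S|}\Big|\le\xi .
\end{equation}

\section{Narrow Formulas.}\label{sec:narrow}
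Rounding needs a polynomial-time estimator with error $1/\mathrm{poly}(L)$. The published ones are too slow, so we construct one, starting from formulas whose width is a small multiple of $\log L$. Set
\[
\theta=\frac1{32(A+3)},\quad t=\Big\lfloor\frac{\log L}{8\log(8/\theta)}\Big\rfloor,\quad H=(8/\theta)^t,\quad \tau=L^{-4(A+3)},\quad \eta=H^2\sqrt\tau .
\]
Then $t=\Theta(\log L)$, $2^t\le H\le L^{1/8}$ and $\eta<1$.

The \emph{closure} $D^+$ of a DNF $D$ is the disjunction of all terms $T$ of width at most $t$, on the variables of $D$, such that $\Pr_\mu[D=0\mid T=1]\le\eta$. It is determined by $D$ alone.

\begin{lemma}\label{lem:sand}
Every DNF $F$ of width at most $t$ has a sub-formula $D$ with at most $L^{1/4}$ terms such that $D\le F\le D^+$ and $\mu(D^+)-\mu(D)\le L^{-A-2}$.
\end{lemma}
Up to renaming variables, there are only $2^{o(L)}$ such pairs $(D,D^+)$. We can therefore build a small sample that is accurate for all of them.

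\begin{lemma}\label{lem:omega}
In time $2^{O(L)}$, one can construct a multiset $\Omega\subseteq\{0,1\}^V$ of size $L^{O(1)}$ such that $|\Omega(F)-\mu(F)|\le\delta\mu(F)$ for every DNF $F$ of width at most $t$.
\end{lemma}

Now let $k$ be the least power of two with $k\ge CL/t$, for a large constant $C=C(A)$. For $\chi\in\mathcal C_k$, let $F^\chi$ consist of the terms of $F$ that have at most $t$ variables of each color. Let $\nu_\chi$ assign each color class according to its own independent draw from $\Omega$. This distribution is uniform over $|\Omega|^k=2^{O(L)}$ outcomes.

\begin{lemma}\label{lem:est}
Every DNF $F$ of width at most $2L$ satisfies
\[
\max_{\chi\in\mathcal C_k}\nu_\chi(F^\chi)\le(1+L\delta)\mu(F),\qquad
\E_{\chi\sim\mathcal C_k}\big[\nu_\chi(F^\chi)\big]\ge(1-L\delta)\mu(F).
\]
\end{lemma}
Hence $\hat\mu(F)=\max_\chi\nu_\chi(F^\chi)$ is within $L\delta$ of $\mu(F)$. If $F$ has at most $2^L$ terms, then $\hat\mu(F)$ is computable in time $2^{O(L)}$. The three lemmas are proved in App.~\ref{app:narrow}.

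\section{Main Results.}\label{sec:main}
\subsection{Motivation and Intuition.}
With error $1/\mathrm{poly}(L)$ per estimate, we can afford only $\mathrm{poly}(L)$ rounding steps. Each step must therefore fix a $\beta=1/\mathrm{poly}(L)$ fraction of the remaining variables at once.

Suppose we select such a block $B$ and assign the variables outside it at random. We show that the formula then depends on two or more variables of $B$ with probability only $O(\beta^2L^2)$. A function of one variable has the same mean on $\{\vc0,\vc1\}$ as on the whole cube. So one of the two constant assignments to $B$ nearly preserves the objective. The loss per step is quadratic in $\beta$, and there are only $O(L/\beta)$ steps.

\subsection{Assumptions.}
\begin{assumption}\label{asm}
The objective is $f=\sum_jw_jF_j$, with rational weights satisfying $\sum_j|w_j|\le1$. The $F_j$ are DNFs on $N$ variables, with $M$ terms in total and width at most $W$.
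\end{assumption}
Since $F_j=\min\{1,g_j\}$, where $g_j$ is the sum of the terms of $F_j$, this is a weighted sum of compositions. The weights may be negative. We write $G(\vc y)=\E_{\vc x\sim\vc y}[f(\vc x)]$ for its multilinear relaxation.

\subsection{A Block Rounding Algorithm.}
Let $\beta$ be a power of $1/2$ with $L^{-A}\le\beta\le1/L$. For a set $U\subseteq V$, let $\mathcal B(U)$ be the multiset of blocks $\{v\in U:\chi(v)=1\}$, where $\chi\in\mathcal C_{1/\beta}$. Write $F_{B\gets c}$ for $F$ with all variables in $B$ set to $c$.

\begin{lemma}\label{lem:switch}
For every DNF $F$ of width at most $L$ and every $U\subseteq V$,
\[
\E_{B\sim\mathcal B(U)}\Big|\tfrac12\mu(F_{B\gets0})+\tfrac12\mu(F_{B\gets1})-\mu(F)\Big|\le13(\beta L)^2 .
\]
\end{lemma}
The proof is in App.~\ref{app:switch}. Alg.~\ref{alg} applies this step repeatedly to round a set $U$ of coordinates from the center of the cube.

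\begin{algorithm}[h]
\caption{Block rounding}\label{alg}
\begin{algorithmic}[1]
\State Input: $f=\sum_jw_jF_j$, a set $U$ of variables, and $\beta$
\While{$U\ne\emptyset$}
\If{$|U|\ge16/\beta$}
\State $\mathcal K\gets\{B\in\mathcal B(U):|B|\ge\beta|U|/2\}$
\Else
\State $\mathcal K\gets\{\{v\}\}$, for an arbitrary $v\in U$
\EndIf
\State Choose $(B,c)\in\mathcal K\times\{0,1\}$ maximizing $\sum_jw_j\,\hat\mu\big((F_j)_{B\gets c}\big)$
\State Set the variables of $B$ to $c$, restrict every $F_j$, and let $U\gets U\setminus B$
\EndWhile
\State \Return the assignment made
\end{algorithmic}
\end{algorithm}

An arbitrary $\vc y$ reduces to this case by generating each coordinate from fair bits. This gives our main theorem, proved in App.~\ref{app:round}.

\begin{theorem}\label{thm:round}
Fix an integer $a\ge1$. There is a deterministic algorithm that, given $f$ satisfying Asm.~\ref{asm}, a rational $\vc y\in[0,1]^N$ and $\varepsilon\in(0,1)$, returns $\vc x\in\{0,1\}^N$ with
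\[
f(\vc x)\ge G(\vc y)-\varepsilon .
\]
Its running time is polynomial in the input length, multiplied by $2^{O(W+\varepsilon^{-1/a})}$.

More generally, given a set $U$ of coordinates, it returns in the same time a point $\vc y'$ that is integral on $U$, equals $\vc y$ elsewhere, and satisfies $G(\vc y')\ge G(\vc y)-\varepsilon$.
\end{theorem}

\subsection{An Oblivious Estimator.}
Alg.~\ref{alg} inspects its input formulas. For a large class of formulas, one fixed sample suffices. Let $\Lambda(F)=\sum_{T\in F}\mu(T)$ be the expected number of satisfied terms.

\begin{theorem}\label{thm:obl}
Fix an integer $a\ge1$. Given only $N$, $M$ and $\varepsilon\in(0,1)$, one can deterministically list a multiset $X\subseteq\{0,1\}^N$, in time $(NM)^{O(1)}2^{O(\varepsilon^{-1/a})}$, such that every DNF $F$ with at most $M$ terms satisfies
\[
\mu(F)-\varepsilon\le X(F)\le\mu(F)+\varepsilon\big(1+\Lambda(F)\big).
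\]
\end{theorem}
The lower bound comes from Lem.~\ref{lem:est}. The upper bound comes from applying the lower bound to the overlaps between terms (App.~\ref{app:obl}).

\subsection{Time Complexity.}
Both algorithms are polynomial when $\varepsilon\ge\log^{-a}(NM)$ and, for Thm.~\ref{thm:round}, $W=O(\log NM)$. The degree of the polynomial depends on $a$ and is very large even for $a=1$. We make no claim of practical efficiency.

\section{Examples.}\label{sec:ex}
\subsection{CNF Search \cite{aw,st}.}
\begin{corollary}\label{cor:cnf}
Fix an integer $a\ge1$. Given a CNF with $N$ variables, $M$ clauses and at least $\varepsilon2^N$ satisfying assignments, one of them can be found deterministically in time $(NM)^{O(1)}2^{O(\varepsilon^{-1/a})}$.
\end{corollary}
\begin{proof}
Shorten every clause with more than $W=\lceil\log(2M/\varepsilon)\rceil$ literals to $W$ literals. This creates no new solutions and removes a fraction at most $M2^{-W}\le\varepsilon/2$ of all assignments. The negation $F$ of the shortened formula is thus a DNF with $\mu(F)\le1-\varepsilon/2$.

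Apply Thm.~\ref{thm:round} to $f=-F$ at $\vc y=(\frac12,\dots,\frac12)$, with accuracy $\varepsilon/4$. The output has $F(\vc x)\le1-\varepsilon/4$, hence $F(\vc x)=0$. The time bound holds because $2^{O(W)}=(M/\varepsilon)^{O(1)}$.
\end{proof}
The value of $\varepsilon$ need not be known, since we can try $\frac12,\frac14,\dots$ and check each output.

\subsection{Non-Analytic Compositions \cite{omi}.}
Let $f=\sum_jw_jh(g_j(\vc x))$ with $\sum_j|w_j|\le1$ and $g_j=\sum_\ell c_{j\ell}T_{j\ell}$. Here the $c_{j\ell}\ge0$ are arbitrary rationals, and the $T_{j\ell}$ are terms of width logarithmic in the input length.

\begin{corollary}
Fix $\varepsilon>0$ and a continuous $h:[0,\infty)\to\mathbb R$ with a finite limit at infinity. Given $f$ as above and a rational $\vc y$, a point $\vc x$ with $f(\vc x)\ge G(\vc y)-\varepsilon$ can be found in deterministic polynomial time.
\end{corollary}
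\begin{proof}
By the Weierstrass theorem, there are rationals $b_0,\dots,b_d$ with $|h(s)-\sum_rb_re^{-rs}|\le\varepsilon/4$ for all $s\ge0$. Introduce independent Bernoulli variables $z_{j\ell r}$ with means $1-e^{-rc_{j\ell}}$. Then
\[
e^{-rg_j(\vc x)}=1-\E_{\vc z}\Big[\bigvee\nolimits_\ell\big(T_{j\ell}(\vc x)\wedge z_{j\ell r}\big)\Big].
\]
So, up to an additive constant and an error of $\varepsilon/4$, $f(\vc x)$ is the expectation over $\vc z$ of a signed sum of DNFs with total weight at most $b=1+\sum_r|b_r|$.

Replace the means by rationals close enough to change this expectation by at most $\varepsilon/8$ at every $\vc x$. Apply Thm.~\ref{thm:round} to the sum divided by $b$, with accuracy $\varepsilon/(4b)$, rounding only the coordinates of $\vc x$. The total loss is at most $2(\varepsilon/4+\varepsilon/8)+\varepsilon/4=\varepsilon$.
\end{proof}

\subsection{Bounded-Read Formulas \cite{klw,stk}.}
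A DNF is \emph{read-$r$} if each variable occurs in at most $r$ terms.

\begin{corollary}\label{cor:read}
If $r$ and $1/\varepsilon$ are at most $\polylog(NM)$, one can list in time $(NM)^{O(1)}$ a multiset $X$ such that $|X(F)-\mu(F)|\le\varepsilon$ for every read-$r$ DNF $F$ with $N$ variables and at most $M$ terms.
\end{corollary}
\begin{proof}
Apply Thm.~\ref{thm:obl} with accuracy $\varepsilon/(1+r\ln(1/\varepsilon))$. This gives the lower bound for all $F$, and the upper bound when $\Lambda(F)\le r\ln(1/\varepsilon)$.

Otherwise, we argue as in \cite{klw} that $\mu(F)$ is close to $1$. Finner's inequality \cite{fin} states that $\E\prod_i\phi_i\le\prod_i(\E\phi_i^r)^{1/r}$ for non-negative functions of independent variables, when each variable enters at most $r$ functions. With $\phi_T=1-T$, it gives $1-\mu(F)\le e^{-\Lambda(F)/r}<\varepsilon$. Hence $X(F)\le1\le\mu(F)+\varepsilon$.
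\end{proof}

\section{Conclusion.}\label{sec:con}
Sampling can be removed from rounding for a class of compositions that contains CNF search. Three limitations remain. Our running time is not polynomial for $\varepsilon=1/\mathrm{poly}(N)$. The upper bound in Thm.~\ref{thm:obl} degrades with $\Lambda(F)$, so we do not obtain a logarithmic-seed generator for all DNFs. Finally, unlike pipage rounding, our algorithm does not enforce a matroid constraint.

\begin{thebibliography}{99}\small
\bibitem{ccpv} G. Calinescu, C. Chekuri, M. P\'al, J. Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM J. Comput.}, 2011.
\bibitem{as} A. Ageev, M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. \emph{J. Comb. Optim.}, 2004.
\bibitem{omi} G. \"Ozcan, A. Moharrer, S. Ioannidis. Submodular maximization via Taylor series approximation. arXiv:2101.07423, 2021.
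\bibitem{ns} N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. \emph{Comput. Complexity}, 1994.
\bibitem{st} R. Servedio, L.-Y. Tan. Deterministic search for CNF satisfying assignments in almost polynomial time. \emph{FOCS}, 2017. arXiv:1801.03588.
\bibitem{aw} M. Ajtai, A. Wigderson. Deterministic simulation of probabilistic constant depth circuits. \emph{FOCS}, 1985.
\bibitem{hirsch} E. Hirsch. A fast deterministic algorithm for formulas that have many satisfying assignments. \emph{Logic J. IGPL}, 1998.
\bibitem{trev} L. Trevisan. A note on approximate counting for $k$-DNF. \emph{RANDOM}, 2004.
\bibitem{gw} O. Goldreich, A. Wigderson. On derandomizing algorithms that err extremely rarely. \emph{STOC}, 2014.
\bibitem{kelley} Z. Kelley. An improved derandomization of the switching lemma. \emph{STOC}, 2021.
\bibitem{kl} R. Karp, M. Luby. Monte-Carlo algorithms for enumeration and reliability problems. \emph{FOCS}, 1983.
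\bibitem{lv} M. Luby, B. Veli\v ckovi\'c. On deterministic approximation of DNF. \emph{Algorithmica}, 1996.
\bibitem{gmr} P. Gopalan, R. Meka, O. Reingold. DNF sparsification and a faster deterministic counting algorithm. \emph{Comput. Complexity}, 2013.
\bibitem{lwz} S. Lovett, K. Wu, J. Zhang. Decision list compression by mild random restrictions. \emph{STOC}, 2020. Numbering follows arXiv:1909.10658.
\bibitem{dett} A. De, O. Etesami, L. Trevisan, M. Tulsiani. Improved pseudorandom generators for depth 2 circuits. \emph{RANDOM}, 2010.
\bibitem{dhh} D. Doron, P. Hatami, W. Hoza. Log-seed pseudorandom generators via iterated restrictions. \emph{CCC}, 2020.
\bibitem{stk} R. Servedio, L.-Y. Tan. Pseudorandomness for read-$k$ DNF formulas. \emph{SODA}, 2019.
\bibitem{bf} N. Buchbinder, M. Feldman. Deterministic algorithm and faster algorithm for submodular maximization subject to a matroid constraint. \emph{FOCS}, 2024.
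\bibitem{has} J. H\aa stad. Almost optimal lower bounds for small depth circuits. \emph{STOC}, 1986.
\bibitem{raz} A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. \emph{Dokl. Akad. Nauk SSSR}, 1985.
\bibitem{nn} J. Naor, M. Naor. Small-bias probability spaces: efficient constructions and applications. \emph{SIAM J. Comput.}, 1993.
\bibitem{klw} A. Klivans, H. Lee, A. Wan. Mansour's conjecture is true for random DNF formulas. \emph{COLT}, 2010.
\bibitem{fin} H. Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.}, 1992.
\bibitem{rag} P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. \emph{J. Comput. Syst. Sci.}, 1988.
\end{thebibliography}

\appendix
\section{Proofs of Narrow Formula Properties}\label{app:narrow}
\subsection{Proof of Lemma \ref{lem:sand}}
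Let $D$ consist of the terms with $p_T>\tau$. By Lem.~\ref{lem:lwz}, it has at most $H\tau^{-\theta}\le L^{1/4}$ terms, and
\[
\Pr_\mu[F=1,D=0]\le\sum_{T:\,p_T\le\tau}p_T\le H\tau^{1-\theta}\le H\sqrt\tau .
\]
Every term $T$ of $F$ has $\mu(T)\ge2^{-t}$, so $\Pr_\mu[D=0\mid T=1]\le2^tH\sqrt\tau\le\eta$. Deleting from $T$ the literals whose variables do not occur in $D$ leaves this conditional probability unchanged. The shortened term therefore belongs to $D^+$, which proves $F\le D^+$.

Order the terms of $D^+$ arbitrarily, and let $q_T$ be their first-term probabilities. The event that $T$ is first and $D=0$ has probability at most $\min\{q_T,\eta\}$. Applying Lem.~\ref{lem:lwz} to $D^+$ gives
\[
\mu(D^+)-\mu(D)\le\sum_Tq_T^\theta\,\eta^{1-\theta}\le H\sqrt\eta=H^2\tau^{1/4}\le L^{-A-2}.\tag*{\qed}
\]

\subsection{Proof of Lemma \ref{lem:omega}}
Let $\rho=L^{-A-2}$, and choose a prime $Q\in[L^{A+4},2L^{A+4}]$. Consider variables indexed by $\mathbb F_Q$. A \emph{test} is a DNF on these variables with at most $L^{1/4}$ terms of width at most $t$, or the closure of such a DNF. There are $J=2^{O(tL^{1/4}\log Q)}=2^{o(L)}$ tests. Each depends on at most $tL^{1/4}\le\sqrt L$ variables, so all their truth tables can be computed in time $2^{O(L)}$.

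\smallskip\noindent\textbf{A sample for the tests.} We use conditional expectations \cite{rag}. Let $\lambda=\rho/2$ and $q=\lceil4\ln(2J)/\rho^2\rceil=L^{O(1)}$. For $\vc z_1,\dots,\vc z_q\in\{0,1\}^{\mathbb F_Q}$, define
\[
\Phi=\sum_{\text{tests }\phi}\ \sum_{s=\pm1}\ \prod_{i=1}^q\big(1+s\lambda(\phi(\vc z_i)-\mu(\phi))\big).
\]
For independent uniform points, $\E[\Phi]=2J$. Conditional expectations of $\Phi$ are computable from the truth tables, since the factors in each product are independent. Fixing one bit at a time, we find points with $\Phi\le2J$.

Every product is positive, so each is at most $2J$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, the multiset $\Omega_0=\{\vc z_1,\dots,\vc z_q\}$ satisfies, for every test,
\[
|\Omega_0(\phi)-\mu(\phi)|\le\frac{\ln(2J)}{\lambda q}+\lambda\le\rho .
\]

\noindent\textbf{Hashing the variables.} Associate with the variables $v\in V$ distinct polynomials $P_v$ over $\mathbb F_Q$ of degree less than $L$. Let $\Omega$ consist of the points $(z_{P_v(b)})_{v\in V}$, for $\vc z\in\Omega_0$ and $b\in\mathbb F_Q$. Its size is $qQ=L^{O(1)}$.

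Given $F$, take $D$ from Lem.~\ref{lem:sand}. It has at most $\sqrt L$ variables, and two distinct polynomials agree at fewer than $L$ points. So $v\mapsto P_v(b)$ is injective on the variables of $D$ for all but a fraction $L^2/Q\le\rho$ of the values $b$. For each such $b$, renaming the variables turns $D$ and $D^+$ into tests. Therefore
\[
\mu(D)-2\rho\le\Omega(D)\le\Omega(F)\le\Omega(D^+)\le\mu(D^+)+2\rho ,
\]
and $|\Omega(F)-\mu(F)|\le3\rho\le\delta/L$.

If $F$ has a term, then $\mu(F)\ge2^{-t}\ge1/L$, which gives the relative bound. Otherwise $\Omega(F)=\mu(F)=0$.\qed

\subsection{Proof of Lemma \ref{lem:est}}
For large $L$, we have $k+1\le L/2$. By \eqref{eq:bias} and a union bound, a fixed term of width at most $2L$ is discarded with probability at most
\[
k\binom{2L}{t}\big(k^{-t}+\xi\big)\le k\,(2e/C)^t+k\,4^L\xi\le\delta .
\]
The last inequality holds for a suitable constant $C$, because $t=\Theta(\log L)$.

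A satisfying assignment of $F$ still satisfies $F^\chi$ unless its first term is discarded. Hence $\E_\chi[\mu(F^\chi)]\ge(1-\delta)\mu(F)$. Also, $\mu(F^\chi)\le\mu(F)$ for every $\chi$.

Now fix $\chi$, and pass from $\mu$ to $\nu_\chi$ one color class at a time. For any values of the other classes, $F^\chi$ is a DNF of width at most $t$ in the current class. By Lem.~\ref{lem:omega}, each replacement multiplies the expectation by a factor in $[1-\delta,1+\delta]$. Thus
\[
(1-\delta)^k\mu(F^\chi)\le\nu_\chi(F^\chi)\le(1+\delta)^k\mu(F^\chi).
\]
The claims follow from $(1+\delta)^k\le1+L\delta$ and $(1-\delta)^{k+1}\ge1-L\delta$.\qed

\section{Proof of Lemma \ref{lem:switch}}\label{app:switch}
Fix $B$ and an assignment $\vc x_{-B}$ to the variables outside $B$. If the remaining function depends on at most one variable, its mean over $\{\vc0,\vc1\}$ equals its uniform mean. It therefore suffices to bound the probability, over $B$ and a uniform $\vc x_{-B}$, that it depends on two or more variables.

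Let $T$ be the first term not falsified by $\vc x_{-B}$. If there is no such term, or if $T$ has no variable in $B$, the function is constant. Suppose $T$ has exactly one variable $v$ in $B$. Set $x_v$ to falsify $T$, and let $T'$ be the first term that is still not falsified. If there is no such term, or if $T'$ has no variable in $B\setminus\{v\}$, the function depends only on $x_v$. Two cases remain:
\begin{enumerate}
\item[(i)] $T$ has at least two variables in $B$;
\item[(ii)] $T$ has exactly one variable $v$ in $B$, and $T'$ has at least one variable in $B\setminus\{v\}$.
\end{enumerate}
We bound both by completing $\vc x_{-B}$ to a uniform point $\vc x$, whose distribution does not depend on $B$.

\smallskip\noindent\textbf{Case (i).} Let $u_T$ be the number of variables of $T$ in $B$. The completion satisfies $T$ with probability $2^{-u_T}$, and then $\first(\vc x)=T$. So, for fixed $B$,
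\[
\Pr[\text{(i)}]\le\sum_Tp_T\,2^{u_T}\,\mathbf 1[u_T\ge2].
\]
We have $2^u\mathbf 1[u\ge2]\le4(2^u-u-1)$, which is four times the number of subsets of size at least two of a $u$-element set. By \eqref{eq:bias}, each set $S$ lies in $B$ with probability at most $\beta^{|S|}+\xi$. Since $\sum_Tp_T\le1$ and $\beta L\le1$,
\[
\E_B\Pr[\text{(i)}]\le4\big((1+\beta)^L-1-\beta L+2^L\xi\big)\le4(\beta L)^2+4\cdot2^L\xi .
\]

\noindent\textbf{Case (ii).} Let $\vc x^{\oplus v}$ denote $\vc x$ with coordinate $v$ flipped, and define
\[
p_{v,T'}=\Pr_\mu\big[v\text{ occurs in }\first(\vc x),\ \ \first(\vc x^{\oplus v})=T'\big].
\]
These numbers do not depend on $B$. Their sum is at most $L$, because $\first(\vc x)$ has at most $L$ variables.

Let $u_{v,T'}$ be the number of variables of $T'$ in $B\setminus\{v\}$. With probability $2^{-1-u_{v,T'}}$, the completion satisfies the literal of $T$ on $v$ and the literals of $T'$ on $B\setminus\{v\}$. In that event, $\first(\vc x)=T$ and $\first(\vc x^{\oplus v})=T'$. So, for fixed $B$,
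\[
\Pr[\text{(ii)}]\le\sum_{v,T'}p_{v,T'}\,\mathbf 1[v\in B]\,2^{1+u_{v,T'}}\,\mathbf 1[u_{v,T'}\ge1].
\]
We have $2^{1+u}\mathbf 1[u\ge1]\le4(2^u-1)$, which is four times the number of non-empty subsets of a $u$-element set. Applying \eqref{eq:bias} to each such subset together with $v$ gives
\[
\E_B\Pr[\text{(ii)}]\le4L\Big(\beta\big((1+\beta)^L-1\big)+2^L\xi\Big)\le8(\beta L)^2+4L\,2^L\xi .
\]
The two bounds sum to at most $12(\beta L)^2+8L2^L\xi\le13(\beta L)^2$.\qed

\section{Proof of Theorem \ref{thm:round}}\label{app:round}
\subsection{The Center of the Cube}
First suppose that $\vc y=(\frac12,\dots,\frac12)$, $N,M\le2^L$, $W\le L$ and $\varepsilon\ge L^{-a}$. Take $A=2a+7$, and let $\beta$ be the largest power of $1/2$ with $\beta\le\varepsilon/(123L^3)$. For large $L$, we have $\beta\ge L^{-a-4}$. By Lem.~\ref{lem:est}, every estimate in Alg.~\ref{alg} then has error at most $L\delta\le(\beta L)^2$.

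Consider an iteration with $u=|U|\ge16/\beta$, and let $f$ denote the current restricted objective. By Lem.~\ref{lem:switch}, $\sum_j|w_j|\le1$ and Markov's inequality,
\begin{equation}\label{eq:step}
\tfrac12\mu(f_{B\gets0})+\tfrac12\mu(f_{B\gets1})\ge\mu(f)-39(\beta L)^2
\end{equation}
holds with probability at least $2/3$ over $B\sim\mathcal B(U)$.

Applying \eqref{eq:bias} to sets of size one and two gives $\E(|B|-\beta u)^2\le\beta u+3u^2\xi\le2\beta u$. By Chebyshev's inequality, $|B|<\beta u/2$ with probability at most $8/(\beta u)\le1/2$. Hence some $B\in\mathcal K$ satisfies \eqref{eq:step}. When $u<16/\beta$, the single candidate $\{v\}$ satisfies \eqref{eq:step} with no loss.

In either case, allowing for the errors of two estimates, the chosen pair decreases $\mu(f)$ by at most $41(\beta L)^2$.

Each iteration of the first kind multiplies $|U|$ by at most $1-\beta/2$, so there are at most $2L/\beta$ of them. There are at most $16/\beta$ of the second kind. The total loss is therefore at most
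\[
(3L/\beta)\cdot41(\beta L)^2=123\beta L^3\le\varepsilon .
\]
Each iteration makes $2^{O(L)}$ calls to $\hat\mu$, and each call takes time $2^{O(L)}$. The total time is $2^{O(L)}$, times a polynomial in the bit length of the weights.

\subsection{Arbitrary Fractional Points}
Let $K$ be the least integer that is at least $4W$, $16\log(NM)$, $(4/\varepsilon)^{1/a}$ and a large constant depending on $a$.

Give each coordinate $i$ its own sequence of fair bits. Read them until one differs from the corresponding binary digit of $y_i$, writing $1=0.11\ldots$, and let $x_i$ be that digit of $y_i$. Then the $x_i$ are independent and $\Pr[x_i=1]=y_i$.

For each term $T$, run this procedure on its variables in turn, and stop after at most $K$ reads in total. This defines a decision tree of depth at most $K$. Each read is a disagreement with probability $1/2$, and at most $W\le K/4$ disagreements are needed. By Hoeffding's inequality, the tree stops unfinished with probability at most $e^{-K/8}$.

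Each leaf is a term in the fair bits. Let $\tilde F_j$ be the disjunction of the finished leaves that certify a term of $F_j$. Let $R$ be the disjunction of all unfinished leaves of all trees. Then
\[
\mu(R)\le Me^{-K/8}\le2^{-K/10}\le\varepsilon/4 .
\]
When $R=0$, we have $F_j=\tilde F_j$ for every $j$. When $R=1$, we still have $|f-\sum_jw_j\tilde F_j|\le1$. Hence $\tilde f=\sum_jw_j\tilde F_j-R$ satisfies
\[
\tilde f\le f\le\tilde f+2R
\]
pointwise, and $\mu(\tilde f)\ge G(\vc y)-\varepsilon/2$.

The function $\tilde f/2$ satisfies Asm.~\ref{asm}, with at most $NK$ variables, at most $M2^K$ terms and width at most $K$. Apply the previous case to it with $L=2K$ and accuracy $\varepsilon/4\ge L^{-a}$, rounding the $K$ bits of each coordinate in $U$. The conditional expectation of $\tilde f$ is then at least $G(\vc y)-\varepsilon$.

Extend each rounded sequence by one disagreeing bit, which determines $x_i$ for all $i\in U$. The other coordinates keep their original distributions. Since $f\ge\tilde f$, the resulting point has $G(\vc y')\ge G(\vc y)-\varepsilon$. Taking $U$ to be all coordinates gives the first statement of the theorem. The time bound follows from $2^{O(K)}=(NM)^{O(1)}2^{O(W+\varepsilon^{-1/a})}$.\qed

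\section{Proof of Theorem \ref{thm:obl}}\label{app:obl}
Take $A=a+1$. Let $L$ be the least integer that is at least $2\log(NM)$, $(4/\varepsilon)^{1/a}$ and a large constant depending on $a$. Then $L\delta\le\varepsilon/4$ and $M\xi\le M2^{-L}\le\varepsilon/4$.

Let $X$ list the points $\vc z\oplus\vc s$, where $\chi\sim\mathcal C_k$, $\vc z\sim\nu_\chi$, and $\vc s$ is an independent $\xi$-biased string. This takes time $2^{O(L)}$.

For fixed $\vc s$, shifting the input of a DNF by $\vc s$ preserves its width and its uniform probability. Discarding terms can only decrease its value. So Lem.~\ref{lem:est} gives
\begin{equation}\label{eq:low}
X(D)\ge(1-\varepsilon/4)\,\mu(D)\quad\text{for every DNF $D$ of width at most $2L$.}
\end{equation}
For fixed $\vc z$, the bias of $\vc s$ gives $X(T)\le\mu(T)+\xi$ for every term $T$.

\smallskip\noindent\textbf{Lower bound.} Delete from $F$ the terms of width greater than $L$. This decreases $\mu(F)$ by at most $\varepsilon/4$. Applying \eqref{eq:low} to the remaining formula gives $X(F)\ge\mu(F)-\varepsilon/2$.

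\smallskip\noindent\textbf{Upper bound.} Shorten each term of width greater than $L$ to $L$ literals. The result is a DNF $F'\ge F$, with terms $T_1,T_2,\dots$, such that $\mu(F')\le\mu(F)+\varepsilon/4$ and $\Lambda(F')\le\Lambda(F)+\varepsilon/4$.

As in \cite{kl}, charge each satisfying assignment to its first term:
\[
F'=\sum_i(T_i-D_i),\qquad D_i=\bigvee_{\ell<i}(T_i\wedge T_\ell).
\]
After contradictory conjunctions are removed, each $D_i$ is a DNF of width at most $2L$, and $\mu(D_i)\le\mu(T_i)$. By \eqref{eq:low},
\begin{align*}
X(F)\le X(F')&\le\sum_i\Big(\mu(T_i)+\xi-(1-\varepsilon/4)\mu(D_i)\Big)\\
&\le\mu(F')+M\xi+\frac\varepsilon4\Lambda(F')\le\mu(F)+\varepsilon\big(1+\Lambda(F)\big).\tag*{\qed}
\end{align*}

\end{document}
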